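# The Worst-Case Gain of Matching Bounds over Convexity Bounds on the Partition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graphical model is decomposed into trees, matching their densities of states gives an upper bound on the partition function that is at least as tight as the tree-reweighted (TRW) bound. We ask how much of this advantage remains when both bounds are optimized over all decompositions. We bound the gain in $\log Z$ by a fractional partitioning cost of the graph. For interactions of strength $J\ge4\log N$, this cost is attained up to constants on every bounded-degree graph with short cycles everywhere. On $d$-dimensional grids with $N$ variables, the worst-case gain is then $\Theta(\min\{N,(JN)^{d/(d+1)}\})$. For a fixed strength $J\geq 4$, the worst case over bounded-degree graphs is $\Theta(N/\log N)$. Finally, the gain is $O(\log N)$ for every zero-field Ising model, but $\Theta(N)$ for the Curie–Weiss model with any nonzero coupling and field.

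## 1 Introduction

A standard way to bound a partition function is to split the energy into tree-structured parts. Wainwright, Jaakkola and Willsky [2] combine the partition functions of the parts by convexity, and show how to optimize the resulting TRW bound over all trees, parameters and weights. Ermon, Gomes, Sabharwal and Selman [1] instead compute the density of states of each part, and match the configurations of different parts in order of energy. They prove that, for a given decomposition, this is never worse than convexity. They also report improvements on zero-field Ising grids and cliques, using a few random spanning trees.

That comparison leaves open whether the densities supply anything that a better convex combination would not. It also leaves open what can be achieved with a decomposition designed for matching. Other work has studied weight optimization in Hölder bounds [3], the improvement of TRW by clamping [4], and the approximation ratio of TRW [5]. To our knowledge, the two optimized bounds have not been compared.

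We show that their difference is governed by the geometry of the graph. A tree model can have two coexisting phases with different entropies. Its density of states distinguishes the phases, whereas convexity averages them. Sustaining such phases over a large region requires strong interactions, which the trees must share. We prove a general upper bound from this tradeoff (Section 3) and construct models that attain it (Section 4). We then evaluate it on grids and bounded-degree graphs (Section 5) and treat two families of Ising models (Section 6).

The graph parameter is a variant of the spreading metrics of Even et al. [6], and we use flow duality in the manner of Leighton and Rao [7] and Räcke [8]. Random graph partitions were previously used to approximate $\log Z$ by Jung and Shah [9].

## 2 Problem definition and setup

Let $G=(V,E)$ be a connected graph on $N\ge3$ variables, each with at most $q$ states. An *energy* is a real function
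$$\theta(x)=\sum_{v\in V}\theta_v(x_v)+\sum_{uv\in E}\theta_{uv}(x_u,x_v),$$
with partition function $Z(\theta)=\sum_x e^{\theta(x)}$. The *strength* of edge $e$ is $J_e=\max\theta_e-\min\theta_e$. Unary terms are unrestricted, and logarithms are natural.

A *decomposition* is a finite sum $\theta=\sum_i f_i$ in which each $f_i$ is an energy on a spanning tree. Let $f^\downarrow(k)$ be the $k$-th largest value of $f$, counted with multiplicity. This sequence encodes the density of states of $f$. The maximum matching bound [1, Theorem 4 and Proposition 1] is $\sum_k\exp\sum_i f_i^\downarrow(k)$. The two optimized bounds are
$$A_{\rm M}(\theta)=\inf_{(f_i)}\log\sum_k\exp\sum_i f_i^\downarrow(k),\qquad A_{\rm TRW}(\theta)=\inf_{(f_i),\gamma}\sum_i\gamma_i\log Z(f_i/\gamma_i),$$
where the weights $\gamma_i$ are positive and sum to one. By [1, Theorem 5], $\log Z\le A_{\rm M}\le A_{\rm TRW}$. We define the *gain*
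$$\Gamma(\theta)=A_{\rm TRW}(\theta)-A_{\rm M}(\theta),$$
and write $\Gamma_q(G,J)$ for its supremum over models on $G$ with all $J_e\le J$.

*Pseudomarginals* $\mu$ consist of vertex distributions $\mu_v$ and edge distributions $\mu_{uv}$ with marginals $\mu_u$ and $\mu_v$. Write $\langle\theta,\mu\rangle=\sum_v\mathbb E_{\mu_v}\theta_v+\sum_e\mathbb E_{\mu_e}\theta_e$. On each spanning tree $T$, $\mu$ defines a Markov distribution $p_T$ with entropy
$$H_T(\mu)=\sum_vH(\mu_v)-\sum_{e\in T}I(\mu_e),$$
where $I$ is mutual information. This entropy is concave in $\mu$. TRW duality [2, Theorems 1 and 2 and the subsequent minimax remark] states that
$$A_{\rm TRW}(\theta)=\max_\mu\Big\{\langle\theta,\mu\rangle+\min_TH_T(\mu)\Big\}.\tag{1}$$

We will use two elementary facts. The first is $ke^{f^\downarrow(k)}\le Z(f)$. The second follows from monotonicity of $f_i^\downarrow$ and the harmonic sum:
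$$0\le\log\sum_k\exp\sum_if_i^\downarrow(k)-\max_k\Big\{\log k+\sum_if_i^\downarrow(k)\Big\}\le\log(1+N\log q).\tag{2}$$

Given edge lengths $\ell_e\ge0$, let $d_\ell$ be the shortest-path distance, and let $m(\ell)=\max_v|\{u:d_\ell(u,v)<1\}|$. The *partitioning cost* of $G$ is
$$\Phi(G,J)=\inf_{\ell\ge0}\Big\{J\sum_e\ell_e+m(\ell)\Big\}.$$
Note that $\Phi\le N$, and that $\Phi(G,cJ)\ge c\,\Phi(G,J)$ for $0<c\le1$. Asymptotic statements are for large $N$. Their constants may depend on the alphabet size, degree, dimension and cell size (defined below), but not on $J$.

## 3 An upper bound on the gain

### 3.1 Counting configurations above the mean

We first need a converse to the Chernoff bound that is uniform in the coefficients. Related estimates by exponential tilting are used to count integer points and knapsack solutions [10, 11]. We prove the form we need.

**Lemma 1.** *Let $p$ be a product distribution on $\Omega_1\times\dots\times\Omega_r$, with $\log|\Omega_j|\le\lambda$, and let $f(x)=\sum_jf_j(x_j)$. Then*
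$$|\{x:f(x)\ge\mathbb E_pf\}|\ge\exp\big(H(p)-2\lambda-6\log r-3\big).$$

*Proof.* If $\mathbb E_pf=\max f$, the set contains the support of $p$ and we are done. Otherwise, take the least $\beta\ge0$ for which the distribution proportional to $e^{\beta f}$ gives $f$ a mean of at least $\mathbb E_pf$. This distribution either is uniform or maximizes entropy subject to that mean. We may therefore replace $p$ by it. We may also assume $r\ge2$.

Order the coordinates so that the first attains $D=\max_j(\max f_j-\mathbb Ef_j)$. Let $p'$ be the distribution of the others, with entropy $H'\ge H(p)-\lambda$. Define
$$W=\sum_{j>1}(\mathbb Ef_j-f_j),\qquad S_j=-\log p_j(x_j)\ge0,\qquad B=\lambda+3\log r+2.$$
Then $\beta W=\sum_{j>1}S_j-H'$. Since $W\ge-(r-1)D$ and $\mathbb EW=0$, Markov's inequality gives $\Pr(W\le D)\ge1/r$.

We also have $\Pr(S_j>\lambda+t)\le e^{-t}$, so $\operatorname{Var}S_j\le(\lambda+2)^2\le B^2$. Cantelli's inequality gives $\Pr(\beta W\ge-B)\ge1/r$. By a union bound, the probability that some $S_j$ exceeds $B$ is at most $1/(2r^2)$. Thus, for independent $X,Y\sim p'$, with probability at least $1/(2r^2)$,
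$$W(X)\le D,\qquad\beta W(Y)\ge-B,\qquad S_j(Y_j)\le B\ \text{ for all }j>1.$$

Change $X$ into $Y$ one coordinate at a time, in a fixed order. On the event above, each step increases $\beta W$ by at most $B$. Consider the last configuration with $W\le D$. Either it is $Y$, or its successor has $W>D\ge0$. In both cases it has $\beta W\ge-B$.

Each of the $r$ configurations in the sequence has distribution $p'$, so
$$p'(W\le D,\ \beta W\ge-B)\ge1/(2r^3).$$
Every point of this event has probability at most $e^{B-H'}$, so the event has at least $e^{H'-B}/(2r^3)$ points. Completing any of them with a maximizer of $f_1$ gives $f-\mathbb Ef=D-W\ge0$. □

### 3.2 Cutting the trees

To apply Lemma 1 we cut each tree into small pieces. The main requirement is that an edge be cut with the same probability in every tree that contains it. The terms of the decomposition then recombine, however large they are.

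**Theorem 1.** *For every model and all edge lengths $\ell\ge0$,*
$$\Gamma(\theta)\le\sum_eJ_e\ell_e+4m(\ell)\log q+12\log N+6.$$

*Proof.* We may assume $\ell_e\le1$, since truncation does not change $m(\ell)$. Let $\mu$ attain (1), and set
$$H_*=\min_TH_T(\mu),\qquad\mu'_v=\mu_v,\qquad\mu'_{uv}=(1-\ell_{uv})\mu_{uv}+\ell_{uv}\,\mu_u\otimes\mu_v.$$

Let $f$ be any energy on a spanning tree $T$. Root $T$, and let $d(v)$ be the length of the tree path from the root to $v$. For $U$ uniform in $[0,1)$, give $v$ the level $\lfloor d(v)+U\rfloor$, and cut the edges that join different levels. Edge $e$ is cut with probability $\ell_e$. Each remaining piece lies at distance less than one from its top vertex, so it has at most $m(\ell)$ vertices. Every cut edge joins an odd level to an even level.

Let $p^U$ be the product of the marginals of $p_T$ on the pieces. Subadditivity of entropy gives $H(p^U)\ge H_*$. The average over $U$ of $\mathbb E_{p^U}f$ is $\langle f,\mu'\rangle$, so we can fix $U$ with $\mathbb E_{p^U}f\ge\langle f,\mu'\rangle$.

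The function $g(x_{\rm odd})=\mathbb E_{p^U}[f\mid x_{\rm odd}]$ is additive over the odd pieces. Apply Lemma 1 to count the $x_{\rm odd}$ with $g\ge\mathbb E_{p^U}f$. For each of these, $f(x_{\rm odd},\cdot)$ is additive over the even pieces and has mean $g(x_{\rm odd})$, so we can apply Lemma 1 again. (An empty parity class is skipped.) Multiplying the counts gives
$$f^\downarrow(k_*)\ge\langle f,\mu'\rangle,\qquad k_*=\big\lceil\exp\big(H_*-4m(\ell)\log q-12\log N-6\big)\big\rceil.$$

Neither $k_*$ nor $\mu'$ depends on $f$ or $T$. Summing over any decomposition and using (2),
$$A_{\rm M}(\theta)\ge\log k_*+\langle\theta,\mu'\rangle\ge\log k_*+\langle\theta,\mu\rangle-\sum_eJ_e\ell_e.\qquad\square$$

The random cut has at least $N/m(\ell)$ pieces, and at most $1+\sum_e\ell_e$ on average. For $J\ge1$ it follows that
$$\Phi(G,J)\ge2\sqrt N-1,\qquad\text{and hence}\qquad\Gamma_q(G,J)=O(\Phi(G,J)).\tag{3}$$

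## 4 Models that attain the upper bound

### 4.1 Sharing interactions among subtrees

For a rooted subtree $\tau$ of a graph, let $w_\tau(e)$ be the number of vertices of $\tau$ below the edge $e$. Set $w_\tau(e)=0$ for $e\notin\tau$.

**Lemma 2.** *Let $K$ be a connected graph with at least two vertices, and let $J>0$. There is a distribution on rooted subtrees with $m=\lceil\Phi(K,J)/2\rceil$ vertices such that $\mathbb Ew_\tau(e)\le J$ for every $e$.*

*Proof.* Take any lengths with $J\sum_e\ell_e=\Phi(K,J)/2$. By the definition of $\Phi$, some open unit ball has at least $m$ vertices. Let $\tau$ be the shortest-path tree on the first $m$ vertices that Dijkstra's algorithm reaches from its center $o$. Then
$$\sum_e\ell_ew_\tau(e)=\sum_{v\in\tau}d_\ell(o,v)\le m-1\le J\sum_e\ell_e.$$
Thus, against every probability distribution on edges, some $\tau$ has mean load at most $J$. The minimax theorem gives the claim. □

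### 4.2 Switch systems

We next describe constraints under which the choice of spanning tree controls which phase has more configurations.

A *switch system* on $G$ partitions $V$ into *cells* of at most $b$ vertices. Some edges carry a *constraint*, meaning a set of allowed pairs of states. Each cell contains one or more *ports*, and the state of a port determines a *spin* $\sigma\in\{\pm1\}$. Constrained edges between cells are called *links*. A link joins two ports and allows only equal spins. The links must form a simple connected graph $K$ on the cells.

Each cell $c$ also has a number $a_c\ge1$ and three spanning trees $t_c^s$, for $s\in\{-1,0,1\}$, made of constrained edges. We require the following.

* **(S1)** In a configuration of $c$ that satisfies $t_c^s$, all ports have the same spin.
* **(S2)** For any link at $c$, and any state with spin $\sigma$ of its outer endpoint, exactly $a_c2^{s\sigma}$ configurations of $c$ satisfy both the link and $t_c^s$.
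* **(S3)** Some pseudomarginals $\mu$, supported on allowed pairs, have $H_T(\mu)\ge H:=\sum_c\log a_c$ for every spanning tree $T$ of $G$.

Let $\theta^J(x)$ be $-J$ times the number of violated constraints. By (1) and (S3), $A_{\rm TRW}(\theta^J)\ge H$.

**Proposition 1.** *Suppose that $K$ has at least two vertices and maximum degree $\Delta_K$, and that $J\ge4\log N$. Then $\theta^J$ has a decomposition such that, for all $k$,*
$$\log k+\sum_if_i^\downarrow(k)\le H+C-\frac{\Phi(K,J)}{50\Delta_K},\tag{4}$$
*where $C=2q^b+\log(2q^b)$. Consequently, $\Gamma(\theta^J)\ge\Phi(K,J)/(50\Delta_K)-O(\log N)$.*

*Proof.* Fix a port in each cell $c$, and denote its spin by $\sigma_c$. A spanning tree of $K$, together with a choice of $s_c$ for each cell, gives a spanning tree $T$ of $G$. Let $D_T(x)$ count the violated edges of $T$. We claim that
$$\sum_xN^{-D_T(x)}\prod_c2^{-s_c\sigma_c}\le e^{H+C}.\tag{5}$$
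To see this, sum out the cells from the leaves, each with the link to its parent. By (S1) and (S2), the configurations that violate nothing contribute exactly $a_c$. The others contribute at most $2q^b/N$. Each nonroot cell therefore contributes at most $a_ce^{2q^b/N}$, and the root contributes at most $2q^b$. This proves (5). Put $z=H+C-\log k$.

*A neutral tree.* Choose any such $T$ with all $s_c=0$, and let $g_0=-D_T\log N$. Since $g_0\le0$, (5) gives
$$g_0^\downarrow(k)\le\min(z,0).\tag{6}$$

*Trees with two unequal phases.* Apply Lemma 2 to $K$ with $J/(8\Delta_K)$ in place of $J$. This gives probabilities $\pi_\tau$ on subtrees with $m$ cells, where
$$\delta:=\tfrac m2\log2\ \ge\ \Phi(K,J)/(50\Delta_K).$$
For a subtree $\tau$ with root $o$ and a sign $s=\pm1$, extend $\tau$ to a spanning tree of $K$. Form $T$ by taking $s_c=s$ on $\tau$ and $s_c=0$ elsewhere.

Give each link $e$ the weight $w_\tau(e)$. For $c\in\tau$, give each edge of $t_c^s$ a weight equal to the number of descendants of $c$ in $\tau$, including $c$. This number is at most $1+\sum_{e\ni c}w_\tau(e)$. All other edges have weight zero. Under $\pi$, every edge then has mean weight at most $1+J/8$.

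Let $P(x)$ be the total weight of the violated edges of $T$. If $c\in\tau$ and $\sigma_c\ne\sigma_o$, then some link or cell on the path from $o$ to $c$, endpoints included, has a violation. The weight of that violation counts $c$. Hence at most $P(x)$ cells of $\tau$ disagree with $o$. Define
$$u=-D_T\log N-2P\log2\le0,\qquad g_{\tau,s}=u-\delta s\sigma_o.$$
Both are energies on $T$.

When $s\sigma_o=-1$, we have $-s\sum_{c\in\tau}\sigma_c\ge m-2P$. Inequality (5) then gives
$$\sum_{x:\,s\sigma_o=-1}e^{g_{\tau,s}(x)}\le e^{H+C-\delta}.$$
When $s\sigma_o=1$, we have $g_{\tau,s}\le-\delta$. So if $g_{\tau,s}^\downarrow(k)>-\delta$, the top $k$ configurations all have $s\sigma_o=-1$. Therefore
$$g_{\tau,s}^\downarrow(k)\le\max(z,0)-\delta.\tag{7}$$

*The decomposition.* Take the summands $g_0$ and $(\pi_\tau/2)g_{\tau,s}$ for all $\tau$ and $s$. The root fields cancel between the two signs. The total penalty on any constraint is at most
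$$2\log N+2(1+J/8)\log2\le J.$$
Add the unused penalty of each constraint as a further, nonpositive summand. This gives a decomposition of $\theta^J$. By (6) and (7), its sorted values sum to at most $z-\delta$, which proves (4). The bound on $\Gamma$ follows from (2). □

### 4.3 Graphs with short cycles everywhere

Call a graph *$b$-cyclic* if its vertices can be partitioned into sets of size at most $b$, each inducing a connected subgraph that contains a cycle. Examples include ladders, grids and triangular lattices.

**Theorem 2.** *Let $G$ be a connected $b$-cyclic graph of maximum degree $\Delta$. For $q\ge8$ and $J\ge4\log N$,*
$$\Gamma_q(G,J)=\Theta(\Phi(G,J)).$$

*Proof.* The upper bound is (3). For the lower bound we build a switch system on the given cells. Every vertex is a port, with state $(\sigma,y)\in\{\pm1\}\times\mathbb Z_4$.

Choose one link between each pair of adjacent cells. In each cell, choose a connected spanning subgraph with exactly one cycle, and three edges $e_{-1},e_0,e_1$ of that cycle. Give $e_s$ the label $s$. Give all other chosen edges, including the links, the label $0$. An edge $uv$ with label $\varepsilon$, oriented arbitrarily, requires
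$$\sigma_u=\sigma_v=\sigma,\qquad y_v-y_u\in\{0,\dots,2^{1-\varepsilon\sigma}-1\}\pmod4.$$
Each state of either endpoint with spin $\sigma$ thus allows $2^{1-\varepsilon\sigma}$ states of the other. Let $t_c^s$ be the chosen subgraph of $c$ without $e_s$. Its labels sum to $-s$, so (S1) and (S2) hold with $a_c=2^{|c|}$, and $H=N\log2$.

For (S3), let every $\mu_v$ be uniform. On a constrained edge, choose $\sigma$ uniformly and then choose an allowed pair with that spin uniformly. On other edges, use the product distribution. The conditional entropy of either endpoint given the other is at least $\log2$ on every edge. Hence $H_T(\mu)\ge N\log2$ for every $T$.

Finally, lengths on $K$ lift to $G$. Use zero inside cells, and copy the length of each link to the at most $b^2$ edges between its two cells. This shows that $\Phi(G,J)\le b^2\Phi(K,J)$. Since $\Delta_K\le b\Delta$, Proposition 1 gives the result, with the $O(\log N)$ term absorbed by (3). □

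### 4.4 Interactions of bounded strength

If the graph has a spare spanning tree, the construction can be scaled down.

**Proposition 2.** *Suppose that a bounded-degree graph $G$ has a spanning tree $T_0$ such that $G-E(T_0)$ is connected and $b$-cyclic. Let $K$ be the adjacency graph of its cells. For $q\ge8$ and $4\le J\le4\log N$,*
$$\Gamma_q(G,J)=\Omega\Big(\frac J{\log N}\,\Phi(K,4\log N)\Big).$$

*Proof.* Build the system of Theorem 2 on $G-E(T_0)$. Let $\kappa$ be the kernel on eight states that stays put with probability $1-p$ and otherwise moves to a uniformly chosen different state. Its row entropy is below $\log2$ at $p=1/8$, so it equals $\log2$ for some $p\in(1/8,7/8)$. For this $p$, define
$$g_*(x)=\sum_{uv\in T_0}\log\big(2\kappa(x_u,x_v)\big).$$
Its edges have strength less than $\log49<4$, and $Z(g_*)=4e^H$.

Put $\eta=J/(4\log N)$ and $\theta=\eta\,\theta^{4\log N}+(1-\eta)g_*$. All strengths are at most $J$. Extend the pseudomarginals of Theorem 2 by $\mu_e=\kappa/8$ on $T_0$. Then $\langle\theta,\mu\rangle=0$, and all conditional entropies are still at least $\log2$. Hence $A_{\rm TRW}(\theta)\ge H$.

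Multiply the decomposition in (4) by $\eta$, and add the summand $(1-\eta)g_*$. Since $\log k+g_*^\downarrow(k)\le H+\log4$, (2) gives
$$A_{\rm M}(\theta)\le H-\frac{\eta\,\Phi(K,4\log N)}{50\Delta_K}+O(\log N).$$
The error term is absorbed by (3) applied to $K$. □

## 5 The gain on grids and bounded-degree graphs

The partitioning cost can be estimated by standard routing arguments.

**Lemma 3.** *Let $J\ge1$. The $d$-dimensional grid with $n=L^d$ vertices has $\Phi=\Theta(\min\{n,(Jn)^{d/(d+1)}\})$. The binary de Bruijn graph with $n=2^r$ vertices has $\Phi\ge\min\{n/2,\,Jn/(2r)\}$.*

*Proof.* If two independent uniform points of a set $S$ have mean distance at most $1/2$, then $m(\ell)\ge|S|/2$ by Markov's inequality.

For the grid, let $r=\min\{L,\lceil(Jn)^{1/(d+1)}\rceil\}$. Cutting into boxes of side at most $r$, with length one on the cut edges, gives $\Phi\le\min\{n,\,dJn/r+r^d\}$.

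Conversely, the grid contains at least $n/(2r)^d$ disjoint boxes of side $r$. For any lengths, one of these has total length at most $(2r)^d\sum_e\ell_e/n$. Join two uniform points of this box by correcting one coordinate at a time. Each edge is used with probability at most $r^{1-d}$, so the mean distance is at most $2^dr\sum_e\ell_e/n$. Thus $\Phi\ge\min\{Jn/(2^{d+1}r),\,r^d/2\}$. Both bounds are $\Theta(r^d)$.

The de Bruijn graph joins two binary strings of length $r$ when they are the prefix and suffix of a string of length $r+1$. Route from $u$ to $v$ through the successive length-$r$ windows of their concatenation. For uniform $u$ and $v$, each edge is used at most $r/n$ times on average. So either $\sum_e\ell_e\ge n/(2r)$ or $m(\ell)\ge n/2$. □

On grids, binary variables already attain the worst case.

**Theorem 3.** *Let $G$ be the $d$-dimensional grid with $N=L^d$ vertices, where $d\ge2$. For $q\ge2$ and $J\ge4\log N$,*
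$$\Gamma_q(G,J)=\Theta\big(\min\{N,(JN)^{d/(d+1)}\}\big).$$

*Proof.* By (3), Proposition 1 and Lemma 3, it suffices to give a binary switch system in which $K$ is a grid of side $\lfloor L/4\rfloor$. Use boxes with sides between 4 and 7 as cells, and states $\pm1$.

In coordinates starting at zero within a cell, set aside the interior vertices
$$g_1=(1,1),\qquad y_1=(1,2),\qquad g_2=(2,2),\qquad y_2=(2,1),$$
with any further coordinates equal to 1. The remaining vertices are the ports, and they induce a connected subgraph. Impose equality on a spanning tree of the ports, and on one link to each adjacent cell. Each $g_j$ has at least two neighboring ports. Require it to equal one of them and to differ from another. On the edge $g_jy_j$, forbid only the pair $(-1,+1)$.

Each $t_c^s$ consists of the tree of ports, both edges $g_jy_j$, and one further edge at each $g_j$. Choose the two equalities for $s=1$, the two inequalities for $s=-1$, and one of each for $s=0$. Vertex $y_j$ has two allowed states when $g_j=+1$, and one otherwise. So (S1) and (S2) hold with $a_c=2$.

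For (S3), make the ports and the $g_j$ uniform, with their constraints satisfied. Make $y_j$ uniform on its allowed states given $g_j$, and use product distributions on unconstrained edges. Let $N'$ be the total number of ports and vertices $g_j$. A spanning tree has at most $N'-1$ edges among them, each with mutual information at most $\log2$. Summing over all pairs $(g_j,y_j)$,
$$H_T(\mu)\ge\log2+\sum H(y_j\mid g_j)=(1+|V(K)|)\log2\ge H.\qquad\square$$

**Theorem 4.** *Let $q\ge8$ and $4\le J\le4\log N$.*

*(a) Every graph of bounded degree has $\Gamma_q(G,J)=O(JN/\log N)$. There are arbitrarily large graphs of maximum degree 6 with $\Gamma_q(G,J)=\Omega(JN/\log N)$.*

*(b) On the two-dimensional grid with eight neighbors per interior vertex, $\Gamma_q(G,J)$ is $\Omega\big(JN^{2/3}/(\log N)^{1/3}\big)$ and $O\big((JN)^{2/3}\big)$.*

*Proof.* (a) For maximum degree $\Delta$, take $\ell_e=1/r$ with $r=\lfloor\log N/(2\log\Delta)\rfloor$. Then $m(\ell)\le\Delta^r\le\sqrt N$, and Theorem 1 gives the upper bound.

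For the lower bound, take a de Bruijn graph, which has degree at most 4. Replace each vertex by a 5-clique and each edge by two distinct edges, spreading their endpoints evenly within each clique. The resulting degree is at most 6. A 5-clique is the union of two edge-disjoint 5-cycles. Build $T_0$ from one cycle per clique and one copy of each edge. Its complement is connected and 5-cyclic, with the de Bruijn graph as $K$. Proposition 2 and Lemma 3 apply.

(b) Cutting into boxes gives the upper bound as in Lemma 3. For the lower bound, use boxes with sides between 3 and 5 as cells. Each can be grown from a $2\times2$ clique by adding vertices with at least two earlier neighbors, at least one of which has three. The initial clique has two edge-disjoint spanning trees. Hence the box has two such trees and a spare edge.

Form $T_0$ from one tree per box, joined by at most one edge for each pair of boxes sharing a side. Its complement is connected and 25-cyclic, and $K$ contains a spanning square grid. Adding edges cannot decrease $\Phi$, so Proposition 2 and Lemma 3 apply. □

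On bounded-degree graphs, matching can therefore improve the optimal TRW bound by a constant per variable only when $J=\Omega(\log N)$. This threshold is attained.

## 6 The gain on Ising models

The experiments in [1] use Ising models without external field. For such models, the two optimized bounds on $Z$ are always within a polynomial factor.

**Theorem 5.** *Let $\theta(x)=\sum_{uv\in E}\beta_{uv}x_ux_v$ on $\{\pm1\}^V$, with arbitrary graph and couplings. Then $\Gamma(\theta)\le6\log N+6$.*

*Proof.* By concavity, (1) has a maximizer $\mu$ that is invariant under flipping all spins. Under $p_T$, the products $z_{uv}=x_ux_v$ for $uv\in T$ are independent, with total entropy $H_T(\mu)-\log2$.

Any energy $f$ on $T$ has the form $f_0(z)+\sum_vh_vx_v$, where $f_0$ is additive and $\mathbb Ef_0=\langle f,\mu\rangle$. By Lemma 1, at least $\exp(H_T(\mu)-6\log N-6)$ values of $z$ have $f_0(z)\ge\langle f,\mu\rangle$. Each corresponds to a pair $\pm x$, and at least one of the two has a nonnegative field term. Summing over the decomposition and applying (2), as in Theorem 1, finishes the proof. □

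On a clique, any nonzero field changes the answer, even at high temperature.

**Theorem 6.** *Fix $\beta\ne0$ and $h\ne0$. On the complete graph, let*
$$\theta(x)=\frac{2\beta}N\sum_{u<v}x_ux_v+h\sum_vx_v.$$
*Then $\Gamma(\theta)=\Theta(N)$, with constants depending on $\beta$ and $h$.*

*Proof.* Theorem 1 with $\ell=0$ gives $O(N)$.

For the lower bound, let $\Lambda$ and $\psi$ be the Perron eigenvalue and right eigenvector of the matrix $(e^{\beta aa'+ha'})_{a,a'=\pm1}$. Define the Markov kernel
$$\kappa(a,a')=\frac{e^{\beta aa'+ha'}\psi(a')}{\Lambda\,\psi(a)}.$$
Its rows differ because $\beta\ne0$. They are not mirror images, because $\kappa(+,+)/\kappa(-,-)=e^{2h}$. Their entropies $H_+$ and $H_-$ therefore differ, and the entropy rate $\bar H$ lies strictly between them.

For a rooted spanning tree $T$, let $g_T=\sum_{u\to v}\log\kappa(x_u,x_v)$, with edges directed away from the root. Averaging over all relabelings of any such tree gives the same function,
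$$\bar g=\frac1N\sum_{u\ne v}\log\kappa(x_u,x_v)=\theta-(N-1)\log\Lambda-\frac hN\sum_vx_v.$$
The last term changes each bound by at most $|h|$, so it suffices to treat $\bar g$. A two-state chain is reversible, so we can place its stationary pair distribution on every edge. Then (1) gives $A_{\rm TRW}(\bar g)\ge0$.

Decompose $\bar g$ by putting total weight $1/2$ uniformly on paths rooted at an end, and $1/2$ uniformly on stars rooted at the center. Let $\rho(t)$ be the Perron eigenvalue of the matrix $(\kappa(a,a')^t)$, and let $\rho_a(t)=\sum_{a'}\kappa(a,a')^t$. At $t=1$ their logarithms vanish, with derivatives $-\bar H$ and $-H_a$ respectively.

Write $R=\log k/(N-1)$. For a path and fixed $t>0$, we have $Z(tg_T)=O(\rho(t)^{N-1})$. Hence
$$t\big(g_T^\downarrow(k)+\log k\big)\le(N-1)\big[\log\rho(t)+(t-1)R\big]+O(1).\tag{8}$$
For a star, at least half of the top $k$ configurations share a center state $a$. So (8) holds with $\rho_a$ in place of $\rho$.

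Let $\varepsilon=\frac12\min_a|H_a-\bar H|$. Every $R$ is at distance at least $\varepsilon$ either from $\bar H$ or from both $H_+$ and $H_-$. Take $t=1\pm\xi$ for a sufficiently small fixed $\xi>0$, with the appropriate sign. The bracket in (8) is then at most $-\varepsilon\xi/2$, for paths in the first case and for stars in the second. For the other family take $t=1$.

The maximum in (2) is thus at most $-\Omega(N)$, and so is $A_{\rm M}(\bar g)$. □

## 7 Conclusions

We determined how much the densities of states of spanning trees can add to the best convexity bound. The gain is at most of the order of the partitioning cost $\Phi(G,J)$ for $J\ge1$. For $J\ge4\log N$ and at least eight states, this order is exact on all bounded-degree graphs with short cycles everywhere. On grids, two states suffice. Among Ising models, the gain ranges from at most logarithmic in zero field to linear on cliques with a field.

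At constant interaction strength, our results are sharp for the class of bounded-degree graphs, and within a factor $(\log N)^{1/3}$ for the eight-neighbor grid. We have not determined the order at constant strength for every individual graph, and in particular not for the four-neighbor grid.
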